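\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}

\title{Can SGD on least squares speed up? A lower bound for row sampling and a counterexample for block sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\noindent
On least-squares problems, the error of stochastic gradient descent (SGD) is observed to drift towards the small singular vectors, so that convergence slows down. We ask to what extent this is always true. We study the mean-square error for consistent problems and a fixed step size no larger than the Kaczmarz step. When single rows are sampled, we prove that the convergence rate at step $k$ is at most an absolute constant times the initial rate, and at most an absolute constant times the average rate so far, provided the error has not fallen below $e^{-\sqrt k}$ times its initial value. When blocks of rows are sampled, both statements fail by an arbitrarily large factor in the same regime. We construct problems on which block Kaczmarz starts with all of its error on small singular vectors, and later has almost all of its mean-square error on singular vectors whose singular values are arbitrarily many times larger.
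\end{abstract}

\section{Introduction}
SGD~\cite{RM} minimizes a sum of functions by following the gradient of one randomly chosen term at a time. For a least-squares (LS) problem $\min_x\frac12\|Ax-b\|^2$, a term may be one row of $A$, as in the randomized Kaczmarz method~\cite{SV}, or a block of rows, as in block Kaczmarz~\cite{NT}. The classical theory bounds the error of these methods by a single geometric sequence. In experiments, however, the rate changes during the run, and it is usually highest at the start.

The accepted explanation is spectral. Jiao, Jin and Lu~\cite{JJL} bound the exchange of error between the large and the small singular vectors in one Kaczmarz step. Steinerberger~\cite{S1} shows that the mean of each eigencomponent decays at a rate set by its own singular value, and in~\cite{S2} he describes a cascade of error from large singular values to small ones. Chen and Nakatsukasa~\cite{CN}, whose paper motivates this one, extend the componentwise analysis to SGD and argue that the overall error converges more slowly as the iteration proceeds. These works do not exclude a later speed-up, because sampling noise also moves error from the small singular vectors back to the large ones.

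The strongest bound we know on this return flow is due to Derezi\'nski and Dong~\cite{DD}. They prove that the expected squared residual after $k$ steps is $O(1/k)$ times the \emph{initial} squared error, for rows and blocks alike. The convergence rate is instead the ratio of the squared residual to the \emph{current} squared error, and once the error is small their bound says little about it.

Our aim is to bound this ratio and to find where the bound breaks down. We consider consistent problems and a fixed step size $\alpha$, equal to at most $\omega\le1$ times the Kaczmarz step. Write $e_k=x_k-x_*$, let $\sigma_\ell,v_\ell$ be the singular values and right singular vectors of $A$, and put
\[
S_k=\E\|e_k\|^2,\qquad L_k=\log\frac{S_0}{S_k},\qquad
\mu_k=\frac{\alpha}{S_k}\sum_\ell\sigma_\ell^2\,\E\langle e_k,v_\ell\rangle^2,\qquad \kappa=\frac{\omega}{2-\omega}.
\]
Thus $\mu_k$ tells us where in the spectrum the error sits. It is also, up to a factor $2$, the current rate $1-S_{k+1}/S_k$, while $L_k/k$ is the average rate so far. We prove the following.
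\begin{enumerate}
\item For any blocks, $\mu_k\le360\,(L_k/k)(1+L_k)^\kappa$ (Theorem~\ref{general}).
\item For single rows, $\mu_k\le C\,(L_k/k)(1+L_k^2/k)^\kappa$ (Theorem~\ref{rows}). In particular $\mu_k\le C\min(\mu_0,L_k/k)$ whenever $L_k\le\sqrt k$. The constant in front of $\mu_0$ cannot be less than $1+\kappa$.
\item For blocks, $\mu_k/\max(\mu_0,L_k/k)$ is unbounded even when $L_k\le\sqrt k$, and almost all of the mean-square error can move up the spectrum by any prescribed factor (Theorem~\ref{blocks}).
\end{enumerate}

The last two are the main results. The second is a lower bound on $S_{k+1}/S_k$, and it turns the observed slowdown into a statement that holds, up to a constant, for every matrix and every starting point. The third shows that no such statement holds for general sums of quadratics. So the slowdown is not a consequence of the formula for the means, which is the same for rows and blocks. It depends on the rank of the sampled terms.

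We write $\|\cdot\|$ for the 2-norm, $\preceq$ for the positive semidefinite order, and $X[z]=z^\top Xz$. The letter $C$ denotes absolute constants, which may differ between occurrences.

\section{Motivation: Chen and Nakatsukasa's paper}
Let $A\in\mathbb{R}^{M\times N}$ have full column rank, let $Ax_*=b$, and let $x_0\ne x_*$. Split the rows into blocks $A_1,\dots,A_m$, with corresponding parts $b_i$ of $b$. Each step draws $i$ uniformly and independently, and sets $x_{k+1}=x_k-\alpha mA_i^\top(A_ix_k-b_i)$. Equivalently,
\[
e_{k+1}=(I-B_k)e_k,
\]
where the $B_k$ are independent copies of $B=\alpha mA_i^\top A_i$. Put $H=\E B=\alpha A^\top A$ and $D=I-H$, so that $\mu_k=\E H[e_k]/S_k$. We always assume
\[
0\preceq B\preceq\omega I,\qquad 0<\omega\le1,\qquad H\prec I.
\]
The last condition ensures that $S_k>0$ and $\mu_k<1$. \emph{Row sampling} means that $B$ has rank at most one. \emph{Block Kaczmarz} with relaxation $\omega$ means that $B$ is $\omega$ times an orthogonal projection. Our bounds do not use the uniformity of the sampling, so they also cover the row probabilities of~\cite{SV}.

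Since $S_k-S_{k+1}=\E(2H-\E B^2)[e_k]$, we have
\begin{equation}\label{rate}
(2-\omega)\mu_k\le1-S_{k+1}/S_k\le2\mu_k .
\end{equation}

The starting point of~\cite{CN} is the identity
\[
\E\langle e_k,v_\ell\rangle=(1-\alpha\sigma_\ell^2)^k\langle e_0,v_\ell\rangle,
\]
together with its version for varying steps. For row sampling, the authors also derive upper bounds on $\E\langle e_k,v_\ell\rangle^2$ whose late terms involve $\sigma_{\min}$. From these bounds and from experiments they conclude that the large components disappear first and that the overall rate then drops. In our notation, the message is that $\mu_k$ tends to decrease. A guarantee of this kind needs a lower bound on the error, and we ask which lower bounds are true.

\section{Convergence Speed of GD}
Gradient descent (GD) is the case $B=H$. Here the message holds exactly.
\begin{proposition}
For GD, $\mu_k$ is nonincreasing and $\mu_k\le L_k/k$.
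\end{proposition}
\begin{proof}
The number $\mu_k$ is the mean of the eigenvalues $\lambda$ of $H$ with weights $\langle e_k,v_\ell\rangle^2$. A step multiplies these weights by the decreasing function $(1-\lambda)^2$, which cannot raise the mean. By~\eqref{rate}, $L_k\ge\sum_{j<k}\mu_j\ge k\mu_k$.
\end{proof}

\section{Convergence Speed of SGD: General Results}
This section allows arbitrary blocks. We begin by comparing the error with its mean, a standard device (see~\cite{GR}).
\begin{proposition}\label{jensen}
For $j<k$,
\[
\log\frac{S_j}{S_k}\le-2(k-j)\log(1-\mu_j)\le(1+\kappa)(k-j)\log\frac{S_j}{S_{j+1}}.
\]
In particular, $L_k\le3k\mu_0$ if $\mu_0\le1/2$.
\end{proposition}
\begin{proof}
Apply Jensen's inequality first conditionally on $e_j$, and then to the convex function $(1-\lambda)^{2(k-j)}$. This gives
\[
S_k\ge\E\|D^{k-j}e_j\|^2\ge S_j(1-\mu_j)^{2(k-j)}.
\]
By~\eqref{rate} and Bernoulli's inequality, $S_{j+1}/S_j\le(1-\mu_j)^{2-\omega}$. Finally, $2/(2-\omega)=1+\kappa$.
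\end{proof}

This controls the rate on average, and the constant $1+\kappa$ is best possible.
\begin{proposition}\label{average}
We have $\frac1k\sum_{j<k}\mu_j\le(1+\kappa)\mu_0$. There is a family of $2\times2$ row-sampled problems, indexed by $\delta$, such that for each fixed $k$, as $\delta\to0$,
\[
L_k\to0,\qquad \mu_k/\mu_0\to1+\kappa\bigl(1-(1-\omega)^{2k}\bigr).
\]
\end{proposition}
\begin{proof}
By~\eqref{rate}, the AM--GM inequality and Proposition~\ref{jensen},
\[
\frac{2-\omega}k\sum_{j<k}\mu_j\le1-(S_k/S_0)^{1/k}\le1-(1-\mu_0)^2\le2\mu_0 .
\]
For the example, take the rows $(\sqrt{1-\delta},\pm\sqrt\delta)$, $\alpha=\omega/2$ and $e_0=(0,1)$. Then $H=\omega\operatorname{diag}(1-\delta,\delta)$. The mean square of the second coordinate is $1-O(\delta)$. That of the first satisfies $u_{k+1}=(1-\omega)^2u_k+\omega^2\delta+O(\delta^2)$ with $u_0=0$. Hence $\mu_k=\omega\delta+\omega u_k+O(\delta^2)$, and summing the recursion gives the limit.
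\end{proof}

A bound on the average leaves room for short periods of fast convergence. To study a single step, define
\[
\Phi(X)=\E[(I-B)X(I-B)],
\]
so that $\E X[e_k]=\Phi^k(X)[e_0]$. We use one outside result.
\begin{theorem}[Derezi\'nski and Dong {\cite[Theorem 3.1]{DD}}]\label{dd}
If $B$ is a random symmetric matrix with $0\preceq B\preceq I$, then $\|(\Phi^k-\Phi^{k+1})(X)\|\le3\|X\|/(k+1)$ for all symmetric $X$ and all $k\ge0$.
\end{theorem}

\begin{lemma}\label{window}
For $1\le n\le k$, we have $\mu_kS_k\le\frac{17}n(S_{k-n}-S_k)$.
\end{lemma}
\begin{proof}
Let $N_j=\Phi^j(H)$. Since $H\preceq I-\Phi(I)$, we have $\sum_{j<n}N_j\preceq I-\Phi^n(I)\preceq I$, and Theorem~\ref{dd} gives $\|N_j\|\le3/(j+1)$. Fix a vector $z$, and put $y_\tau=D^\tau z$ and $E=\sum_{\tau<n}H[y_\tau]$. Iterating $\Phi(X)=DXD+\E[(B-H)X(B-H)]$ gives
\[
N_n[z]=H[y_n]+\sum_{\tau<n}J_\tau[y_\tau],\qquad J_\tau=\E[(B-H)N_{n-1-\tau}(B-H)]\succeq0 .
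\]
Because $\E(B-H)^2\preceq H$, we have $J_\tau\preceq3H/(n-\tau)$ and $\sum_\tau J_\tau\preceq H$.

Let $q=\lfloor n/2\rfloor$. The terms with $\tau<q$ total at most $6E/n$. For $\tau\ge q$, write $y_\tau=y_n+\sum_{i=\tau}^{n-1}Hy_i$ and apply Cauchy--Schwarz:
\[
\sum_{\tau=q}^{n-1}J_\tau[y_\tau]\le2H[y_n]+2n\sum_{i=q}^{n-1}H[Hy_i]\le2H[y_n]+\frac{8E}n .
\]
The last step uses $Hy_i=HD^qy_{i-q}$ and $\|HD^q\|\le1/(q+1)\le2/n$. Also $H[y_n]\le E/n$, so $N_n[z]\le17E/n$. Finally,
\[
E\le\sum_{\tau<n}N_\tau[z]\le\|z\|^2-\Phi^n(I)[z].
\]
Take $z=e_{k-n}$ and average.
\end{proof}

\begin{theorem}\label{general}
For $1\le n\le k$, let $\ell_n=\log(S_{k-n}/S_k)$. Then
\[
\mu_k\le360\,\frac{\ell_n}{n}(1+\ell_n)^\kappa .
\]
\end{theorem}
\begin{proof}
Write $p=1/(1+\kappa)$, $\ell=\ell_n$ and $\ell_0=0$. Proposition~\ref{jensen} gives $p\ell_i\le i(\ell_i-\ell_{i-1})$. Hence $\ell_{i-1}\le(1-p/i)\ell_i\le(i/(i+1))^p\ell_i$, and so
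\[
\ell_i\le\Bigl(\frac{i+1}{n+1}\Bigr)^p\ell\qquad(i\le n).
\]
Let $a=n(1+\ell)^{-1/p}$. If $a\ge1$, take $i=\lceil a\rceil$. Then $i+1\le3a$, so $\ell_i\le3\ell/(1+\ell)\le3$. Lemma~\ref{window} now gives
\[
\mu_k\le\frac{17}{a}(e^{\ell_i}-1)\le\frac{357\,\ell}{a(1+\ell)},
\]
which implies the claim. If $a<1$ and $\ell\ge1$, the claimed bound exceeds $1$. If $\ell<1$, Lemma~\ref{window} gives $\mu_k\le34\ell/n$ directly.
\end{proof}

The next two sections ask whether the factor $(1+\ell_n)^\kappa$ is really needed.

\section{Row Sampling}
Now let $B=ww^\top$, where $\|w\|\le1$. Then
\begin{equation}\label{rankone}
\Phi(X)-X=-HX-XH+\E\bigl[X[w]\,ww^\top\bigr].
\end{equation}
The last term evaluates $X$ only at the sampled row. This leads to a renewal equation, of the kind used for SGD in~\cite{PLPP,VPF}. We first analyze it in continuous time.

\subsection{Poisson Number of Steps}
Let $p_j(t)=e^{-t}t^j/j!$, and define
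\[
Q_t=\sum_{j\ge0}p_j(t)\Phi^j(I),\qquad F_t=-\frac{d}{dt}Q_t .
\]
Then $0\prec Q_t\preceq I$, and $Q_t[e_0]$ is the mean-square error after a Poisson number of steps. We will bound $F_t$ in terms of $Q_t$ by a maximum principle. The form of the bound, and the idea of examining a point where it is extremal, are borrowed from Hamilton's estimate $t|\nabla u|^2\le u^2\log(\sup u/u)$ for the heat equation~\cite{Ham}.

The following lemma converts the bound for one row into a form that can be integrated by parts.
\begin{lemma}\label{scalar}
Let $K\ge70$, $\theta>0$ and $R=(K-1)\theta$. Let $s$ be a $C^1$ function on $[0,t]$ with $0<s(u)\le e^{\theta u-1}$. Suppose that $f=-s'-Rs$ satisfies
\[
f(u)\le\frac Ku\,s(u)(1-\log s(u))\qquad(0<u\le t).
\]
Then there is a Lipschitz function $\phi$ such that
\[
\phi(0)\le e^{-1},\qquad0\le\phi(u)\le\frac{32}{1+\theta u},\qquad f\le-\phi'-\frac R4\phi\quad\text{a.e.}
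\]
\end{lemma}
\begin{proof}
Put $\beta(u)=5K/(Ru)$ and $\phi=\min(s,\beta\sqrt s,3\beta)$. Near $u=0$ we have $\phi=s$, so $\phi$ is Lipschitz and $\phi(0)\le e^{-1}$. The upper bound follows from $s\le1$ when $\theta u\le1$, and from $3\beta\le16/(\theta u)$ otherwise.

Wherever $\phi$ is differentiable, its derivative is that of any branch attaining the minimum. We check the three branches, using $\beta'<0$.

If $\phi=s$, then $f=-\phi'-R\phi$.

If $\phi=\beta\sqrt s$, then $a=\beta/(2\sqrt s)\le1/2$ and $\phi'\le as'$. Since $\sqrt s(1-\log s)\le2e^{-1/2}<5/4$,
\[
f=af+(1-a)f\le-as'-aRs+\frac{5K}{4u}\sqrt s\le-\phi'-\frac R2\phi+\frac R4\phi .
\]

If $\phi=3\beta$, then $s\ge9$. Hence $f\le-9K/u\le-R\phi/4$, while $-\phi'\ge0$.
\end{proof}

\begin{theorem}\label{poisson}
For row sampling, every $t>0$ and every unit vector $z$,
\[
F_t[z]\le\frac{70}{t}\,Q_t[z]\bigl(2-\log Q_t[z]\bigr).
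\]
\end{theorem}
\begin{proof}
Fix $T>0$. Let $K$ be the maximum of
\[
\frac{uF_u[v]}{Q_u[v](2-\log Q_u[v])}
\]
over $0\le u\le T$ and unit vectors $v$. It is attained at some $(t,z)$. Suppose that $K\ge70$, so that $t>0$. Define
\[
\theta=\frac{1-\log Q_t[z]}t\ge\frac1t,\qquad R=(K-1)\theta,\qquad X_u=e^{\theta u-1}(F_u-K\theta Q_u).
\]
For a unit vector $v$, put $s(u)=e^{\theta u-1}Q_u[v]$. Then $X_u[v]=-s'-Rs$, and the definition of $K$ gives
\begin{equation}\label{tangent}
X_u[v]\le\frac Ku\,s(1-\log s)\le\frac Ku\qquad(0<u\le t).
\end{equation}
At $(t,z)$ we have $s=1$ and $X_t[z]=K/t$. We will reach a contradiction by showing that $X_t[z]<K/t$.

Both $Q_u$ and $F_u$ solve the linear differential equation whose generator is~\eqref{rankone}. Put $y_\tau=e^{\tau(\theta/2-H)}z$ and $h(\tau)=\langle w,y_\tau\rangle$. Variation of constants gives
\begin{equation}\label{duhamel}
X_t[z]=X_0[y_t]+\E\Bigl[\|w\|^2\int_0^tf_w(t-\tau)h(\tau)^2\,d\tau\Bigr],\qquad f_w(u)=X_u\bigl[w/\|w\|\bigr].
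\end{equation}
Zero rows contribute nothing, and
\[
X_0=e^{-1}\bigl(2H-\E[\|w\|^2ww^\top]-K\theta I\bigr).
\]

Split the integral at $\tau_0=1/(5\theta)\le t/5$. On $[0,\tau_0]$, inequality~\eqref{tangent} gives $f_w(t-\tau)\le5K/(4t)$. On $[\tau_0,t]$, apply Lemma~\ref{scalar} to $f_w$, integrate by parts, and drop the nonpositive boundary term at $\tau_0$:
\begin{align*}
\int_{\tau_0}^tf_w(t-\tau)h^2\,d\tau
&\le\phi(0)h(t)^2+\int_{\tau_0}^t\phi(t-\tau)\Bigl(-2hh'-\frac R4h^2\Bigr)d\tau\\
&\le e^{-1}h(t)^2+\frac{128}R\int_{\tau_0}^t\frac{h'(\tau)^2}{1+\theta(t-\tau)}\,d\tau .
\end{align*}
In~\eqref{duhamel}, the term $e^{-1}h(t)^2$ cancels the fourth-moment term of $X_0$. In the other terms we use $\|w\|\le1$, $\E h^2=H[y_\tau]$ and $\E h'^2=H[y_\tau']$.

What remains is diagonal in the eigenbasis of $H$. It is therefore at most the maximum, over the eigenvalues $\lambda$ of $H$, of $I_1+I_2+I_3$, where $\nu=\lambda-\theta/2$ and
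\[
I_1=e^{-1}(2\nu-R)e^{-2\nu t},\qquad
I_2=\frac{5K}{4t}\,\lambda\int_0^{\tau_0}e^{-2\nu\tau}d\tau,\qquad
I_3=\frac{128}R\lambda\nu^2\int_{\tau_0}^t\frac{e^{-2\nu\tau}\,d\tau}{1+\theta(t-\tau)} .
\]
For every $\lambda$ we have $I_2\le\frac{5K}{4t}\cdot\frac{e^{1/5}}2\le0.77K/t$.

If $\nu\le0$, then $\lambda|\nu|\le\theta^2/16$. Hence $I_3\le(4\theta^2/R)e^{-2\nu t}\le-I_1$.

If $\nu>0$, then $I_1\le e^{-2}/t$. For $\tau_0\le\tau\le t$ we have
\[
\frac1{1+\theta(t-\tau)}\le\frac{1+\theta\tau}{\theta t}\le\frac{6\tau}t,\qquad\lambda\le\theta\Bigl(5\nu\tau+\frac12\Bigr).
\]
Therefore
\[
I_3\le\frac{768}{(K-1)t}\int_0^\infty\Bigl(5\nu\tau+\frac12\Bigr)\nu^2\tau e^{-2\nu\tau}d\tau=\frac{1056}{(K-1)t}.
\]

In both cases $I_1+I_2+I_3\le(0.77K+15.5)/t<K/t$, which is the desired contradiction.
\end{proof}

\subsection{Fixed Number of Steps}
A Poisson variable with mean $k$ fluctuates by about $\sqrt k$. Removing this smoothing costs only a constant as long as the error changes little over $\sqrt k$ steps. This explains the quantity $L_k^2/k$ in the main theorem of this section.
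\begin{theorem}\label{rows}
For row sampling and every $k\ge1$,
\[
\mu_k\le C\,\frac{L_k}k\Bigl(1+\frac{L_k^2}k\Bigr)^{\kappa}.
\]
\end{theorem}
\begin{proof}
Normalize $S_0=1$ and write $L=L_k$. If $L\le1$, use Theorem~\ref{general}. If $L>ck$ for a fixed $c>0$, use $\mu_k<1$. So we may assume that $1\le L\le ck$, where $c$ is a small absolute constant. In particular $k\ge1/c$.

Let $\hat S(t)=\sum_jp_j(t)S_j=Q_t[e_0]$ and $g=2-\log\hat S$. By Theorem~\ref{poisson}, $0\le g'\le70g/t$. A Poisson variable with integer mean $j$ has median $j$, and $S_j$ is nonincreasing, so $\hat S(j)\ge S_j/2$. Thus $g(k)\le4L$. On $[k/2,\,k+k/70]$ it follows that $g\le4eL\le11L$, and so
\[
g'\le\rho:=1540L/k .
\]
Put $d=4\rho k+2\sqrt k$ and $n=\lceil k/(4L)+L\rceil$. If $c$ is small enough, then $d\le k/70$ and $n\le k/2$.

For $j\le k$,
\[
\frac{p_j(k+d)}{p_j(k)}\le e^{-d}(1+d/k)^k\le e^{-d^2/(4k)}\le e^{-\rho d-1}.
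\]
Splitting the sum that defines $\hat S(k+d)$ at $j=k$, we obtain
\[
e^{-\rho d}\hat S(k)\le\hat S(k+d)\le S_k+e^{-\rho d-1}\hat S(k).
\]
Hence $\hat S(k)\le2e^{\rho d}S_k$. Also $S_{k-n}\le2\hat S(k-n)\le2e^{\rho n}\hat S(k)$. Together these give
\[
\ell_n=\log(S_{k-n}/S_k)\le\log4+\rho(n+d)\le C(1+L^2/k).
\]
Since $n\ge\frac k{4L}(1+L^2/k)$, Theorem~\ref{general} completes the proof.
\end{proof}

\begin{corollary}\label{cor}
For row sampling, suppose that $k\ge1$ and $L_k\le\sqrt k$. Put $\bar\mu=\min(\mu_0,L_k/k)$. Then $\mu_k\le C\bar\mu$ and $S_{k+1}\ge(1-C\bar\mu)S_k$. Moreover, for every $\Gamma>0$,
\[
\sum_{\ell:\ \alpha\sigma_\ell^2\ge\Gamma\bar\mu}\E\langle e_k,v_\ell\rangle^2\le\frac C\Gamma\,S_k .
\]
\end{corollary}
\begin{proof}
Theorem~\ref{rows} gives $\mu_k\le CL_k/k$. If $\mu_0\le1/2$, then $L_k/k\le3\mu_0$ by Proposition~\ref{jensen}. Otherwise $\mu_k<1\le2\mu_0$. The remaining claims follow from~\eqref{rate} and Markov's inequality.
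\end{proof}

\section{Block Sampling}
We now show that Corollary~\ref{cor} fails for blocks, whatever the constant.
\begin{theorem}\label{blocks}
Fix $0<\omega\le1$. There is a constant $C_\omega$ with the following property. For every $\Gamma\ge2$ there are a consistent LS problem, a starting point, a step $k$ and a number $\sigma>0$ for which block Kaczmarz with relaxation $\omega$ satisfies:
\begin{enumerate}
\item[(i)] $e_0$ lies in the span of the $v_\ell$ with $\sigma_\ell\le\sigma$;
\item[(ii)] $\sum_{\ell:\ \sigma_\ell^2\ge\Gamma\sigma^2}\E\langle e_k,v_\ell\rangle^2>(1-1/\Gamma)S_k$;
\item[(iii)] $\mu_k>\Gamma\max(\mu_0,L_k/k)$;
\item[(iv)] $L_k\le\sqrt k$ and $L_k\le\exp(C_\omega\log^2\Gamma)$.
\end{enumerate}
The blocks have equal size and orthonormal rows, and they are sampled uniformly.
\end{theorem}

The error will travel along a chain of subspaces with growing eigenvalues. Ordinarily, the part that lags behind in a slow subspace would dominate. To suppress it, we let the error vector carry the elapsed time in its direction, and we make late transfers weak. A block can pass a whole vector to the next subspace, and so it can preserve this information. A single row passes on only one number.

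\subsection{Realizing a Chain}
We first show that block Kaczmarz can imitate the following equation, which has the form of a Lindblad equation~\cite{Lin}. Let $V$ be a Euclidean space and $z\in V$ a unit vector. Let $H_0,\dots,H_P\succ0$ and $T_0,\dots,T_{P-1}$ be operators on $V$ with $T_i^\top T_i\preceq\omega H_i$, and put $T_{-1}=T_P=0$. Consider
\begin{equation}\label{chain}
Z_i'=-H_iZ_i-Z_iH_i+T_{i-1}Z_{i-1}T_{i-1}^\top,\qquad Z_0(0)=zz^\top,\quad Z_i(0)=0\ \ (i>0).
\end{equation}
We call $i$ the \emph{level}.

\begin{lemma}\label{realize}
Let $\delta>0$. For every sufficiently large $k$ there are a block Kaczmarz problem, with uniformly sampled blocks of $\dim V$ orthonormal rows, and mutually orthogonal $H$-invariant subspaces $U_0,\dots,U_P$, such that:
\begin{enumerate}
\item[(a)] $e_0$ is a unit vector in $U_0$;
\item[(b)] every eigenvalue of $kH$ on $U_i$ is within $\delta$ of an eigenvalue of $H_i$;
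\item[(c)] the mean-square norm of the part of $e_k$ in $U_i$ is within $\delta$ of $\tr Z_i(1)$, and that of the part orthogonal to all the $U_i$ is at most $\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\tilde T_i=(\omega H_i-T_i^\top T_i)^{1/2}$. Fix large integers $G$ and $d$, and put $\eta=1/d$.

Build a tree whose root has level $0$. Each vertex of level $i<P$ has $d^4$ children of level $i+1$, joined to it by edges labelled $T_i$. Each vertex of level $i\le P$ also has $d^4$ children called \emph{drains}, joined to it by edges labelled $\tilde T_i$. Drains have no children and no level. The space of unknowns is the orthogonal sum of one copy $V_u$ of $V$ for each vertex $u$, and one spare copy. Let $U_i$ be the sum of the copies at level $i$. Take $b=0$, and let $e_0$ be $z$ placed at the root.

We take $B=\omega\Pi$, where the orthogonal projection $\Pi$ is drawn as follows.
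\begin{itemize}
\item For each edge from a parent $u$ to a child $v$ with label $T$, and for each sign, the projection onto
\[
\{(\pm\eta\omega^{-1}T^\top y,\ y):y\in V\}\subset V_u\oplus V_v
\]
has probability $\eta^2/(2k)$.
\item For each drain $v$, the projection onto $V_v$ has probability $G/k$.
\item The projection onto the spare copy has the remaining probability, which is positive for large $k$.
\end{itemize}
These probabilities are rational. Repeating blocks therefore turns this law into uniform sampling from $m$ blocks with orthonormal rows, with $\alpha=\omega/m$.

The parts of an edge projection are
\[
\Pi_{uu}=\frac{\eta^2}{\omega^2}T^\top T+O(\eta^4),\qquad\Pi_{vu}=\pm\frac\eta\omega T+O(\eta^3),\qquad\Pi_{vv}=I+O(\eta^2),
\]
and only $\Pi_{vu}$ and its transpose depend on the sign. So $H$ is block diagonal. On a copy at level $i$,
\[
kH=\omega^{-1}(T_i^\top T_i+\tilde T_i^2)+O(\eta^2)=H_i+O(\eta^2).
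\]
This gives (b). For small $\eta$ and large $k$ we also have $0\prec H\prec I$.

Let $X_u$ be the second-moment matrix of the part of the error in $V_u$. Cross terms cancel when we average over the sign. Hence the contribution of one edge to the change in one step is $\eta^2/k$ times
\begin{align*}
&-\frac{\eta^2}\omega(T^\top TX_u+X_uT^\top T)+O(\eta^4)X_u+O(\eta^2)X_v&&\text{at }u,\\
&\eta^2TX_uT^\top+O(\eta^4)X_u+O(1)X_v&&\text{at }v.
\end{align*}
Here $O(\cdot)X$ denotes a linear map of the indicated norm applied to $X$. Each such map depends only on $\eta$, $\omega$ and the label.

Now sum the $X_u$ over each level, and separately over the drains attached to each level. A vertex is the parent in $\eta^{-4}$ edges of each of its labels, and it is the child in at most one edge. So these sums obey a closed recursion, in which a step multiplies them by $I+\mathcal G_\eta/k$. The operator $\mathcal G_\eta$ does not depend on $k$, acts on a space that does not depend on $\eta$, and equals $\mathcal G+O(\eta^2)$. Here $\mathcal G$ is the generator of~\eqref{chain} together with the drain equations
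\[
Y_i'=-\omega(2-\omega)G\,Y_i+\tilde T_iZ_i\tilde T_i,\qquad Y_i(0)=0 .
\]
Since $Z_i$ does not depend on $G$, we have $\tr Y_i(1)=O(1/G)$. The spare copy carries no error. Choosing $G$, then $d$, and then $k$ large gives (c).
\end{proof}

\subsection{A Chain That Speeds Up}
We say that a nonnegative function $g$ \emph{decays at rate $\rho$} on an interval if $e^{\rho t}g(t)$ is nonincreasing there. The next lemma shows that, after a delay, a run of identical levels passes on almost all of the decay rate of its input.

\begin{lemma}\label{delay}
Let $\varphi\ge0$ be continuous on $[0,1]$ and decay at rate $\rho$ on $[t_0,1]\subset[0,1]$. Let $\gamma>\rho$ and $d>0$, and let $q\ge0$ be an integer. Then
\[
g(t)=\int_0^t\varphi(t-y)\,y^qe^{-\gamma y}\,dy
\]
decays at rate $\rho-1/d$ on $[t_0+q/(\gamma-\rho)+d,\,1]$.
\end{lemma}
\begin{proof}
Put $\tilde\varphi=e^{\rho t}\varphi$, $\tilde g=e^{\rho t}g$ and $\chi(y)=y^qe^{-(\gamma-\rho)y}$. Then $\tilde g=\tilde\varphi*\chi$, and
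\[
\tilde g'(t)=\chi(0)\tilde\varphi(t)+\int_0^t\tilde\varphi(t-y)\chi'(y)\,dy .
\]
The function $\chi$ increases up to $y_0=q/(\gamma-\rho)$ and decreases afterwards. Fix $t\ge t_0+y_0+d$ and put $a=\tilde\varphi(t-y_0)$. Then $\tilde\varphi(t-y)\le a$ for $y\le y_0$, and $\tilde\varphi(t-y)\ge a$ for $y_0\le y\le y_0+d$. For larger $y$ the integrand is nonpositive. Hence
\[
\tilde g'(t)\le a\chi(y_0+d),\qquad\tilde g(t)\ge ad\,\chi(y_0+d).
\]
So $\tilde g'\le\tilde g/d$.
\end{proof}

We now define the chain. For a positive integer $n$, put
\[
\beta=\frac\omega6,\qquad\varepsilon=\frac\beta{72n},\qquad J=n^2,\qquad\Lambda=(1+\varepsilon)^J,\qquad r=\frac{5\cdot2^J}\varepsilon .
\]
Then $\beta n/144\le\log\Lambda\le n$. For $0\le j\le J$, put
\[
s_j=2^{-j},\quad r_j=(1+\varepsilon)^jr,\quad\gamma_j=(1+\beta)r_j,\quad
c_j=\lfloor3\varepsilon r_js_j\rfloor,\quad n_j=\lceil\beta r_js_j/4\rceil,\quad\nu_j=\frac1{2\Lambda s_j}.
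\]
Since $\varepsilon r_js_j\ge5$, for $j\ge1$ we have
\begin{equation}\label{params}
c_j\ge2\varepsilon r_js_j+4,\qquad n_j\ge6nc_j,\qquad\gamma_{j-1}\ge r_j,\qquad\frac2{s_j}\le\frac{\beta r_j}2 .
\end{equation}

Level $0$ forms \emph{stage} $0$. It is followed by stages $j=1,\dots,J$, where stage $j$ consists of $n_j$ consecutive levels. The space $V$ is a tensor product of copies of $\mathbb{R}^2$, which we call \emph{clocks}. There are $c_j$ clocks for each stage $j\ge1$. Let $\mathcal C$ be the Kronecker sum that acts as $\operatorname{diag}(0,\nu_j)$ on each clock of stage $j$. Then
\begin{equation}\label{clocknorm}
0\preceq\mathcal C,\qquad\|\mathcal C\|=\sum_{j\ge1}c_j\nu_j\le\frac{3\varepsilon}{2\Lambda}\sum_{j\le J}r_j\le3r .
\end{equation}
For a level $i$ in stage $j$, set
\[
H_i=\frac{\gamma_j}2I+\mathcal C,\qquad T_i=\sqrt{\frac{\omega\gamma_j}2}\,R_i\quad(i<P).
\]
Here $R_i=I$, unless $i$ is the last level of its stage. In that case $R_i$ acts as
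\[
\frac1{\sqrt2}\begin{pmatrix}-1&1\\0&0\end{pmatrix}
\]
on each clock of stage $j+1$, and as the identity on the other clocks. Since $\|R_i\|=1$, we have $T_i^\top T_i\preceq\omega H_i$.

Define
\[
\xi_j(t)=\bigl(1,\ e^{\nu_j(1+2s_j-t)}\bigr),\qquad\pi_j(t)=\tfrac12\bigl(e^{\nu_j(1+2s_j-t)}-1\bigr)^2 .
\]
Let $\zeta_j(t)$ be the tensor product with the factor $(1,0)$ in each clock of the stages up to $j$, and the factor $\xi_{j'}(t)$ in each clock of a later stage $j'$. Then $\zeta_j'=-\mathcal C\zeta_j$, and the map $R_i$ leading into stage $j$ sends $\zeta_{j-1}$ to $\pi_j^{c_j/2}\zeta_j$.

Take $z=\zeta_0(0)/\|\zeta_0(0)\|$. The solution of~\eqref{chain} at a level $i$ of stage $j$ is then $Z_i=g_i\zeta_j\zeta_j^\top$. Here $g_0$ is a positive multiple of $e^{-\gamma_0t}$, and for $i\ge1$,
\begin{equation}\label{scalars}
g_i'=-\gamma_jg_i+\varphi_i,\qquad g_i(0)=0,\qquad
\varphi_i=\begin{cases}\frac\omega2\gamma_{j-1}\pi_j^{c_j}g_{i-1}&\text{if $i$ is the first level of stage $j$},\\[2pt]\frac\omega2\gamma_jg_{i-1}&\text{otherwise.}\end{cases}
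\end{equation}
The factor $\pi_j^{c_j}$ is a combination of slow exponentials that decays quickly near $t=1$. This is a real-exponent form of the superoscillation construction of Aharonov, Anandan, Popescu and Vaidman~\cite{AAPV}.

\begin{lemma}\label{fast}
If level $i$ belongs to stage $j$, then $g_i$ decays at rate $r_j$ on $[1-s_j,1]$.
\end{lemma}
\begin{proof}
We use induction on $j$. The case $j=0$ is clear. Let $j\ge1$, and let $i$ be the first level of stage $j$. For $t\in[1-2s_j,1]$, the inequality $1-e^{-y}\le y$ gives
\[
-\frac{\pi_j'}{\pi_j}=\frac{2\nu_j}{1-e^{-\nu_j(1+2s_j-t)}}\ge\frac2{1+2s_j-t}\ge\frac1{2s_j}.
\]
On the same interval, $g_{i-1}$ decays at rate $r_{j-1}$. By~\eqref{params}, $r_{j-1}+c_j/(2s_j)\ge r_j+2/s_j$. So $\varphi_i$ decays there at rate $\rho=r_j+2/s_j$.

For $0\le q<n_j$, equation~\eqref{scalars} shows that $g_{i+q}$ is a positive multiple of the convolution of $\varphi_i$ with $y^qe^{-\gamma_jy}$. We have $\gamma_j-\rho\ge\beta r_j/2$ and $q\le\beta r_js_j/4$, so $q/(\gamma_j-\rho)\le s_j/2$. Apply Lemma~\ref{delay} with $t_0=1-2s_j$ and $d=s_j/2$.
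\end{proof}

A level whose content decays almost at its maximal rate $\gamma_j$ can be receiving only a small input. Its predecessor must therefore hold less than it does. The next lemma makes this precise.
\begin{lemma}\label{last}
Let $W_i=\tr Z_i(1)>0$. If $\Lambda\ge2$, the levels outside stage $J$ carry at most a fraction $3/\Lambda$ of $\sum_iW_i$.
\end{lemma}
\begin{proof}
Let $i$ be a level of stage $j\ge1$. By Lemma~\ref{fast},
\[
\varphi_i(1)=g_i'(1)+\gamma_jg_i(1)\le\beta r_jg_i(1).
\]
Recall that $\beta=\omega/6$ and $\gamma_j\ge\gamma_{j-1}\ge r_j$. If $i$ is not the first level of its stage, then~\eqref{scalars} gives $W_i\ge3W_{i-1}$. If it is the first, then $\|\zeta_{j-1}\|=\|\xi_j\|^{c_j}\|\zeta_j\|$ gives
\[
\frac{W_i}{W_{i-1}}\ge3\Bigl(\frac{\pi_j(1)}{\|\xi_j(1)\|^2}\Bigr)^{c_j}
=3\Bigl(\frac{(e^{1/\Lambda}-1)^2}{2(1+e^{2/\Lambda})}\Bigr)^{c_j}\ge3\,(17\Lambda^2)^{-c_j}.
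\]
Let $W^{(j)}$ be the value of $W_i$ at the last level of stage $j$. Since $n_j\ge6nc_j\ge c_j\log(17\Lambda^3)$,
\[
W^{(j)}\ge3^{n_j}(17\Lambda^2)^{-c_j}W^{(j-1)}\ge\Lambda W^{(j-1)} .
\]
Stage $j$ carries at most $\frac32W^{(j)}$ in total. So the stages before $J$ carry at most $\frac32W^{(J)}/(\Lambda-1)\le3W^{(J)}/\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{blocks}]
Take the least $n$ with $\Lambda\ge120\Gamma$, so that $n\le1+(144/\beta)\log(120\Gamma)$. By~\eqref{clocknorm}, $H_0\preceq4rI$, while $H_i\succeq(\Lambda r/2)I$ at every level of stage $J$.

Apply Lemma~\ref{realize} with $\delta$ small enough and $k\ge225r^2$ large enough. The eigenvalues of $H$ are then at most $5r/k$ on $U_0$, and at least $\Lambda r/(3k)$ on the subspaces of stage $J$. By Lemma~\ref{last}, those subspaces carry at least $(1-4/\Lambda)S_k$ of the mean-square error at step $k$. With $\alpha\sigma^2=5r/k$, this proves (i) and (ii).

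It also gives $\mu_k\ge\Lambda r/(6k)\ge20\Gamma r/k$. On the other hand, $\mu_0\le5r/k$, and so $L_k\le15r$ by Proposition~\ref{jensen}. This proves (iii) and $L_k\le\sqrt k$. Finally,
\[
\log(15r)=n^2\log2+\log(75/\varepsilon)\le C_\omega\log^2\Gamma,
\]
which completes (iv).
\end{proof}

\section{Comments}
\begin{enumerate}
\item Theorem~\ref{blocks} concerns finitely many steps, and the inequalities in (ii) and (iii) are strict. By continuity, they remain true for the decaying step sizes $\alpha_j=\alpha(1+j/j_0)^{-\gamma}$ studied in~\cite{CN}, once $j_0$ is large. Our upper bounds on $\mu_k$ are proved only for fixed step sizes and consistent problems.

\item The example is a worst case. It has very large dimension and a carefully chosen starting point, and it concerns the mean square rather than a typical run. It does not conflict with the theorems or the experiments of~\cite{CN}. Some condition on the start is necessary. The map $\Phi$ is positive semidefinite for the Frobenius inner product, so a random start with $\E e_0e_0^\top=I$ makes $S_k=\tr\Phi^k(I)$ log-convex.

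\item For blocks, the ratio $k\mu_k/L_k$ is at most $360(1+L_k)^\kappa$, and along the examples of Theorem~\ref{blocks} it is at least $\exp\sqrt{(\log L_k)/C_\omega}$, with $L_k\to\infty$. We have not determined its exact growth.

\item For rows, Theorem~\ref{poisson} holds at all times, but we do not know whether the condition $L_k\le\sqrt k$ can be dropped from Corollary~\ref{cor}. The constant that our proof gives there is large. Proposition~\ref{average} shows only that it must be at least $1+\kappa$, which equals $2$ for randomized Kaczmarz.
\end{enumerate}

\end{document}
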